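\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{A}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\newcommand{\HH}{\mathbb H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\dbar}{\bar\partial}

\begin{document}
\title{On Sharp Conditions for One-Sided Representations of the Generalised Dynamic Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterise the loadings for which the common shocks of the Generalised Dynamic Factor Model (GDFM) can be recovered from current and past observations, and we replace the strict minimum phase assumption of \citet{G} by weaker explicit conditions. With $q$ shocks, the critical exponent of pervasiveness inside the unit disc is $q/(q+1)$. For zeros on the unit circle, we find exactly how fast their number may grow.
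\end{abstract}

\section{Introduction}
In the static factor model of \citet{CR}, the common component is a limit of contemporaneous averages of the data. In the GDFM \citep{FHLR00,FL}, it is a limit of averages over the cross-section and over time, and these may involve future observations. For forecasting and structural analysis one needs to know whether the future can be dispensed with, that is, whether the common shocks are \textit{causally subordinated} to the data.

\citet[Theorem 2]{G} gives a positive answer without a parametric model. The common component is assumed to be purely non-deterministic, and the panel must contain infinitely many blocks of series that are strictly minimum phase, uniformly over the blocks. That paper argues that the second assumption excludes only edge cases, and leaves open the general treatment of zeros on the unit circle.

This paper locates the boundary between one-sided and two-sided models. We first give a condition on the loadings that is necessary and sufficient. From it we derive an explicit block condition, which contains the one used in Gersing's proof. It also admits tall blocks whose generalised inverses are not causal, signals that fade along the cross-section, and zeros on the unit circle.

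The results distinguish two notions of pervasiveness. The GDFM requires the shocks to be pervasive on the unit circle, whereas causal subordination requires them to be pervasive \textit{inside} it. For ARMA loadings of bounded order, nothing more is needed. For general loadings the rate matters, and the required rate increases with the number of shocks.

Section \ref{sec:idea} states the results and relates them to earlier work. Section \ref{sec:setup} fixes notation and assumptions. Section \ref{sec:exact} proves the exact criterion and discusses causal invertibility of blocks. Section \ref{sec:main} contains the main theorem and its consequences, Section \ref{sec:sharp} shows that they are sharp, and Section \ref{sec:concl} concludes. Standard facts about Hardy spaces are stated in the appendix.

\subsection{The Main Results and Idea of the Proof}\label{sec:idea}
Write the model in innovation form,
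\begin{equation}\label{eq:model}
y_{it}=\chi_{it}+\xi_{it},\qquad \chi_{it}=k_i(L)\varepsilon_t=\sum_{j\ge0}K_i(j)\varepsilon_{t-j},\qquad \varepsilon_t\sim WN(I_q).
\end{equation}
Let $\HH_t(y)$ be the closed span of the observations up to time $t$, and put
\[
S_n(z)=\sum_{i=1}^n k_i(z)^*k_i(z).
\]
On the unit circle, the smallest eigenvalue $\mu_q(S_n)$ is the $q$-th dynamic eigenvalue of the common component. We prove the following.
\begin{enumerate}
\item \textit{Exact criterion} (Theorem \ref{thm:exact}). We have $\varepsilon_t\in\HH_t(y)$ for every idiosyncratic component if and only if no non-zero square-summable history of shocks has a square-summable effect on the past of the panel. For ARMA loadings of bounded order, this holds if and only if $\mu_q(S_n(z))\to\infty$ for each $|z|<1$ (Theorem \ref{thm:point}).
\item \textit{Block condition} (Theorem \ref{thm:main}, the main theorem). Each block $k^{(j)}$ has a phase defect $\tau_j(z)\ge0$, which vanishes in the situation of Gersing's proof. It suffices that $\sigma_q(k^{(j)})^2e^{-\gamma\tau_j}\ge\delta_j^2$ in the disc, for some $\gamma>1$ and with $\sum_j\delta_j^2=\infty$. No $\gamma<1$ will do (Theorem \ref{thm:counter}).
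\item \textit{Zeros on the unit circle} (Theorems \ref{thm:main} and \ref{thm:circle}). If block $j$ is also multiplied by a monic polynomial of degree $d_j$ with all zeros on the circle, recovery is guaranteed exactly when $\sum_j\delta_j^2\rho^{d_j}/(d_j!)^2=\infty$ for all $\rho>0$.
\item \textit{Critical rate} (Theorems \ref{thm:rate} and \ref{thm:counter}). Suppose the variances are bounded and $\mu_q(S_n(z))\ge n^\alpha$ throughout the disc for large $n$. If $\alpha>q/(q+1)$, then $\varepsilon_t\in\HH_t(y)$. For each $\alpha<q/(q+1)$ there is such a panel, with dynamic eigenvalues of order $n$, in which no non-zero common variable is causally subordinated.
\end{enumerate}
The boundary values $\gamma=1$ and $\alpha=q/(q+1)$ are not decided here.

Apart from \citet{G}, earlier work obtains one-sidedness from finite-dimensional or rational structure. \citet{FHLR05} use a finite number of static factors, and \citet{G2} uses distributed lags of such factors. \citet{PFFZ} prove consistency of the Kalman filter when a finite-dimensional state is loaded pervasively. \citet{FHLZ15,FHLZ17}, building on \citet{AD}, invert generic tall rational blocks. The plan of inverting blocks and then averaging comes from \citet{FHLZ15} and \citet{G}, and our exact criterion is the dual form of a causal version of the aggregation of \citet{FL}.

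The difficulty is that a causal inverse of a tall block can amplify the idiosyncratic component far more than the two-sided inverse does. Bounding this amplification is a corona problem. For a $p\times q$ analytic matrix whose singular values lie in $[\delta,1]$ throughout the disc, \citet{TW} obtain a causal left inverse of norm $O(\delta^{-q-1}\log(1/\delta))$ as $\delta\to0$. Lower bounds for this problem are given by \citet{T04}. This is the origin of the exponent $q/(q+1)$. Our Theorem \ref{thm:inverse} is a version of the upper bound for unbounded transfer-functions that may degenerate on the circle. Its method is not new: it is Wolff's argument \citep[Chapter VIII]{Gar} in the form developed by \citet{TW} and \citet{T07}.

A lower bound for single matrices does not by itself give a counterexample for a panel, since different blocks may compensate for each other. We therefore construct, by a linear recursion, a sequence of blocks that all nearly annihilate the same history of shocks.

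\section{General Setup}\label{sec:setup}
\subsection{Notation}
For a process $x$, let $\HH(x)$ be the closed complex span of all its coordinates, and $\HH_t(x)$ that of the coordinates dated $t$ or earlier. The spectral density of $(x_{1t},\dots,x_{nt})'$ is $f_x^n$, scaled so that orthonormal white noise has density $I_n$. We write $\mu_i$ and $\sigma_i$ for the $i$-th largest eigenvalue and singular value, and $|\cdot|$ for the Euclidean norm.

Let $D$ be the open unit disc and $T$ the unit circle. Integrals $\int_T$ and norms $\|\cdot\|_p$ refer to normalised arc length, and $P[\cdot]$ is the Poisson integral. The Hardy spaces $H^p$ and $H^p_0=zH^p$ are understood entrywise. Let $L^2_-$ be the closed span of $1,z^{-1},z^{-2},\dots$ in $L^2(T)$. For $u\in L^1(T)$ set
\[
[u]_-=\sum_{s\ge0}\Big(\int_T z^su\Big)z^{-s},
\]
with $\|[u]_-\|_2=\infty$ if the coefficients are not square-summable. For a finite set $I\subset\mathbb N$, the \textit{block} $k_I$ is the matrix with rows $k_i$, $i\in I$.

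\subsection{The Generalised Dynamic Factor Model}
The following three assumptions are maintained throughout. They are implied by the first three assumptions of \citet{G}.

\begin{assumption}[Stationarity]\label{A1}
For each $n$, the process $(y_{1t},\dots,y_{nt})'$ is real, has mean zero, is weakly stationary and has a spectral density.
\end{assumption}

\begin{assumption}[$q$-Dynamic Factor Structure]\label{A2}
For some $q\ge1$, $\mu_q(f_y^n)\to\infty$ almost everywhere, and $\sup_n\mu_{q+1}(f_y^n)$ is essentially bounded.
\end{assumption}

By \citet{FL}, there is then a unique decomposition $y_{it}=\chi_{it}+\xi_{it}$ with the following properties. The two components are orthogonal at all leads and lags, $\chi$ is driven by a $q$-dimensional white noise, $\mu_q(f_\chi^n)\to\infty$ almost everywhere, and $f_\xi^n\le C_\xi I_n$ almost everywhere for a constant $C_\xi$. We call $\xi$ \textit{non-degenerate} if also $f_\xi^n\ge c_\xi I_n$ almost everywhere, for some $c_\xi>0$ and all $n$.

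\begin{assumption}[Purely Non-Deterministic Common Component]\label{A3}
Representation \eqref{eq:model} holds with $1\times q$ rows $k_i\in H^2$ and $\HH_t(\varepsilon)=\HH_t(\chi)$.
\end{assumption}

All counterexamples below have $(\chi_{1t},\dots,\chi_{qt})'=\varepsilon_t$. They therefore also meet the requirement of \citet{G} that $\varepsilon_t$ be the innovation of every sufficiently large finite sub-panel of $\chi$.

\section{Non-Pervasive Histories and Causal Invertibility}\label{sec:exact}
Suppose the shocks $\varepsilon_{t-s}$, $s\ge0$, are changed by square-summable amounts $F_s\in\mathbb C^q$. Encode this history as the column $F=\sum_{s\ge0}F_sz^{-s}\in L^2_-$. The resulting change in $\chi_{i,t-s}$ is $\sum_jK_i(j)F_{s+j}$, which is the coefficient of $z^{-s}$ in $k_iF$.

\begin{definition}[Non-Pervasive Histories]
Set
\begin{align*}
\cN&=\Big\{F\in L^2_-:\ \sum_{i=1}^\infty\|[k_iF]_-\|_2^2<\infty\Big\},\\
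\cA&=\Big\{h\in H^2:\ \int_ThF=0\text{ for all }F\in\cN\Big\},
\end{align*}
where $F$ is $q\times1$ and $h$ is $1\times q$.
\end{definition}

The linear space $\cN$ need not be closed. It is invariant under the shift $F\mapsto[zF]_-$, which maps $(F_0,F_1,\dots)$ to $(F_1,F_2,\dots)$. Hence $\cN=\{0\}$ as soon as $F_0=0$ for all $F\in\cN$.

\begin{theorem}\label{thm:exact}
Under A\ref{A1}--A\ref{A3},
\begin{equation}\label{eq:space}
\{h(L)\varepsilon_t:h\in\cA\}\subset\HH_t(y)\cap\HH(\chi),
\end{equation}
with equality if $\xi$ is non-degenerate. In particular, $\cN=\{0\}$ implies that $\varepsilon_t\in\HH_t(y)$ and $\chi_{it}\in\HH_t(y)$ for all $i,t$. If $\xi$ is non-degenerate, each of these two conclusions implies $\cN=\{0\}$.
\end{theorem}

\begin{proof}
For a row $c=(c_1,c_2,\dots)$ of polynomials, only finitely many of them non-zero, write $ck=\sum_ic_ik_i$. For $h\in L^2$, orthogonality of $\chi$ and $\xi$ gives
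\begin{equation}\label{eq:mse}
\E|c(L)y_t-h(L)\varepsilon_t|^2=\|ck-h\|_2^2+\E|c(L)\xi_t|^2 .
\end{equation}
The last term is at most $C_\xi\|c\|_2^2$. In the non-degenerate case it is at least $c_\xi\|c\|_2^2$.

Let $\mathcal G$ be the closure of the set of pairs $(ck,c)$ in the Hilbert space $(H^2)^{1\times q}\oplus\bigoplus_iH^2$. By \eqref{eq:mse}, $(h,0)\in\mathcal G$ implies $h(L)\varepsilon_t\in\HH_t(y)$, and the converse holds in the non-degenerate case. Every element of $\HH(\chi)$ has the form $h(L)\varepsilon_t$ with $h\in L^2$. It remains to identify the $h$ with $(h,0)\in\mathcal G$.

The continuous linear functionals on this Hilbert space are
\[
(h,c)\mapsto\int_ThF-\sum_i\int_Tc_iw_i,\qquad F,w_i\in L^2_-,\quad\sum_i\|w_i\|_2^2<\infty .
\]
Testing with a single entry $c_i=z^s$ shows that such a functional vanishes on $\mathcal G$ if and only if $w_i=[k_iF]_-$ for all $i$. The $F$ that occur are thus exactly the elements of $\cN$. By the Hahn--Banach theorem, $(h,0)\in\mathcal G$ if and only if $h\in\cA$.

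Finally, by A\ref{A3} each of the two conclusions is equivalent to $\HH_t(\varepsilon)\subset\HH_t(y)$ for all $t$, and $\cA$ is all of $H^2$ if and only if $\cN=\{0\}$.
\end{proof}

Some condition on $\xi$ is needed for the converse, as $\xi=0$ shows. Thus $\cN=\{0\}$ is the weakest condition on the loadings that gives causal subordination for every idiosyncratic component.

The geometric history $F_s=\omega^sv$, with $\omega\in D$, satisfies $[k_iF]_-=k_i(\omega)v\sum_s\omega^sz^{-s}$. It lies in $\cN$ if and only if $\sum_i|k_i(\omega)v|^2<\infty$. Such a $v\ne0$ exists if and only if $\mu_q(S_n(\omega))$ is bounded, because the compact sets $\{v:|v|=1,\ v^*S_n(\omega)v\le C\}$ decrease with $n$. Therefore $\cN$ contains no non-zero geometric history if and only if
\begin{equation}\label{eq:point}
\mu_q(S_n(z))\to\infty\qquad\text{for every }z\in D .
\end{equation}
In particular, \eqref{eq:point} is necessary for $\cN=\{0\}$.

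For illustration, let $q=1$ and $k_1=1$, let $\xi$ be orthonormal white noise, and for $i\ge2$ consider
\[
\text{(a)}\ k_i=1-3z,\qquad\text{(b)}\ k_i=1-3z+2^{-i},\qquad\text{(c)}\ k_i=1-3z+i^{-1/2}.
\]
In all three cases $|k_i|\ge1$ on $T$.
\begin{itemize}
\item Case (a) is essentially an example of \citet{G}. Condition \eqref{eq:point} fails at $z=1/3$, so $\varepsilon_t\notin\HH_t(y)$.
\item In case (b) no two rows share a zero, so every pair of rows is a strictly minimum phase block. Nevertheless \eqref{eq:point} fails at $z=1/3$, and again $\varepsilon_t\notin\HH_t(y)$.
\item In case (c) the zeros also converge to $1/3$, but \eqref{eq:point} holds. Theorem \ref{thm:point} will give $\varepsilon_t\in\HH_t(y)$.
\end{itemize}

Case (b) shows that the hypothesis of \citet[Theorem 2]{G} must be read with care. The displayed assumption there is a lower bound on $\sigma_q(k^{(j)})$ on $T$, and the accompanying text excludes zeros in $D$. The proof uses, in addition, that the Moore--Penrose inverses of the blocks are causal. For tall blocks this does not follow from the absence of zeros. The proof establishes $\varepsilon_t\in\HH_t(y)$ under the following condition.
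\begin{quote}
(G) There are $\delta>0$ and infinitely many disjoint blocks $k^{(j)}$ such that $\sigma_q(k^{(j)})>\delta$ almost everywhere on $T$ and the Moore--Penrose inverse of $k^{(j)}$ on $T$ is a causal filter.
\end{quote}
The next quantity measures how far a block is from this situation.

\begin{definition}[Phase Defect]
Let $k\in H^2$ be a $p\times q$ matrix of rank $q$ at every point of $D$, and let $S=k^*k$. The phase defect of $k$ is
\[
\tau(z)=P[\log\det S](z)-\log\det S(z),\qquad z\in D .
\]
\end{definition}

By the Cauchy--Binet formula, $\det S$ is the sum of the squared moduli of the $q\times q$ minors of $k$. These lie in $H^{2/q}$, so $\log\det S\in L^1(T)$ by Fact \ref{f:outer}. For fixed $z$, some linear combination $u$ of the minors has $|u(z)|^2=\det S(z)$ and $|u|^2\le\det S$ on $T$. Fact \ref{f:outer} applied to $u$ gives $\tau(z)\ge0$. Multiplying $k$ by a bounded scalar outer function does not change $\tau$.

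\begin{remark}\label{rem:G}
A block $k$ as in (G) has $\sigma_q(k)\ge\delta$ on $D$ and $\tau=0$. Indeed, its Moore--Penrose inverse extends to some $C\in H^\infty$ with operator norm at most $1/\delta$ and $Ck=I_q$ on $D$. This gives the first claim. The function $kC\in H^2$ is an orthogonal projection on $T$. Being Hermitian there, it is constant, say $UU^*$ with $U^*U=I_q$. So $k=Uk_0$, where $k_0=U^*k$ is square with inverse $CU\in H^\infty$. Fact \ref{f:outer}, applied to $\det k_0$ and to its reciprocal, gives $\tau=0$.
\end{remark}

\section{One-Sidedness of the Common Shocks without Strict Minimum Phase}\label{sec:main}
We need two tools. The first says that a causal filter of small norm can detect only a small part of a non-pervasive history. The second provides such filters. For $F\in\cN$ write $w_I(F)=\|[k_IF]_-\|_2$.

\begin{lemma}\label{lem:test}
If $F\in\cN$ and $c\in H^2$ is a row with $ck_I\in H^2$, then $|\int_Tck_IF|\le\|c\|_2\,w_I(F)$.
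\end{lemma}

\begin{proof}
The column $v=k_IF-[k_IF]_-$ lies in $H^1_0$, so $cv\in H^{2/3}_0$. On $T$, the function $cv=(ck_I)F-c[k_IF]_-$ is integrable. By Fact \ref{f:smirnov}, $cv\in H^1_0$, and so $\int_Tcv=0$. The Cauchy--Schwarz inequality gives the claim.
\end{proof}

\begin{theorem}\label{thm:inverse}
Let $k\in H^2$ be $p\times q$, of rank $q$ on $D$, with phase defect $\tau$. Let $0<\kappa\le1$, and let $\phi$ be a scalar analytic function with
\[
|\phi|^2\le\sigma_q(k)^2e^{-(1+2\kappa)\tau}\quad\text{on }D .
\]
Then for every unit row $a\in\mathbb C^{1\times q}$ there is a row $c\in H^2$ with $ck=\phi a$ and $\|c\|_2\le4/\kappa$.
\end{theorem}

\begin{proof}
In Steps 1--3 we assume that $k$ and $\phi$ are analytic near $\overline D$ and that $k$ has rank $q$ on $\overline D$. Then $\tau$ is smooth on $\overline D$ and vanishes on $T$. Let $\partial,\dbar$ be the Wirtinger derivatives, let $\Delta=\partial\dbar$, and let $\nu$ be the measure in Green's formula (Fact \ref{f:green}).

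\textit{Step 1: identities.} Put
\[
k^\dagger=S^{-1}k^*,\qquad\Pi=I_p-kk^\dagger,\qquad B=\Pi(\partial k)k^\dagger,\qquad b=(\tr B^*B)^{1/2}.
\]
From $\dbar S=(\partial k)^*k$ and $\partial\log\det S=\tr(k^\dagger\partial k)$ we obtain
\[
\dbar k^\dagger=S^{-1}(\partial k)^*\Pi=k^\dagger B^*,\qquad\dbar\Pi=-B^*,\qquad\partial\Pi=-B,\qquad\Delta\tau=-b^2 .
\]
Let $X$ be a smooth vector function with $\langle\dbar X,X\rangle=0$. Then $\partial|X|^2=\langle\partial X,X\rangle$. Differentiating the orthogonality relation gives $\langle\Delta X,X\rangle=-|\dbar X|^2$. Hence, for real $s$,
\[
\Delta(e^{s\tau}|X|^2)=e^{s\tau}\big(|\partial X+s(\partial\tau)X|^2-|\dbar X|^2-sb^2|X|^2\big).
\]
By Green's formula,
\begin{equation}\label{eq:energy}
\int_De^{s\tau}\big(|\partial X+s(\partial\tau)X|^2-|\dbar X|^2-sb^2|X|^2\big)\,d\nu\le\|X\|_2^2 .
\end{equation}

\textit{Step 2: three applications of \eqref{eq:energy}.} Taking $X=1$ and $s=-\kappa$ gives $\int_De^{-\kappa\tau}b^2\,d\nu\le1/\kappa$.

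Put $\beta=1+\kappa$ and $G=\phi ak^\dagger$, so that $|G|^2\le e^{-(\beta+\kappa)\tau}$. The row $\dbar G=GB^*$ has length at most $b|G|$, and it is orthogonal to $G$ because $\Pi G^*=0$. The previous bound and \eqref{eq:energy} with $X=G$, $s=\beta$ give
\begin{equation}\label{eq:G}
\int_De^{\beta\tau}b^2|G|^2d\nu\le\frac1\kappa,\qquad
\int_De^{\beta\tau}|\partial G+\beta(\partial\tau)G|^2d\nu\le1+\frac{1+\beta}\kappa\le\frac4\kappa .
\end{equation}

Let $v$ be a $p\times1$ polynomial with $v(0)=0$, and put $u=\Pi v$. Then $\dbar u=-B^*u$ has length at most $b|u|$. It lies in the range of $k$ and is therefore orthogonal to $u$. Taking $X=u$, $s=-\beta$ gives
\begin{equation}\label{eq:u}
\int_De^{-\beta\tau}\big(|\partial u-\beta(\partial\tau)u|^2+\kappa b^2|u|^2\big)\,d\nu\le\|u\|_2^2 .
\end{equation}

\textit{Step 3: making $G$ causal.} Write $G=Yk^*$ with $Y=\phi aS^{-1}$. Then $\partial G=(\partial Y)k^*$ and $\dbar(Gv)=Y(\partial k)^*u$. Both $u$ and $\partial u=\Pi\partial v-Bv$ lie in the range of $\Pi$, and $k^*B^*=(\partial k)^*\Pi$. Therefore
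\begin{align*}
\Delta(Gv)&=(\partial G)B^*u+GB^*\partial u\\
&=\big(\partial G+\beta(\partial\tau)G\big)B^*u+GB^*\big(\partial u-\beta(\partial\tau)u\big).
\end{align*}
Since $v(0)=0$, Green's formula, the Cauchy--Schwarz inequality, \eqref{eq:G} and \eqref{eq:u} yield
\[
\Big|\int_TGv\Big|\le\Big(\frac2\kappa+\frac1{\sqrt\kappa}\Big)\|u\|_2\le\frac3\kappa\|\Pi v\|_2 .
\]
By the Hahn--Banach theorem there is a row $E\in L^2(T)$ with $\|E\|_2\le3/\kappa$ and $\int_TGv=\int_TE\Pi v$ for all such $v$. Thus $c=G-E\Pi$ has no Fourier coefficients of negative index, that is, $c\in H^2$. Moreover $ck=\phi a$ and $\|c\|_2\le1+3/\kappa\le4/\kappa$.

\textit{Step 4: the general case.} For $r<1$, let $\tau_r$ be the phase defect of $k(rz)$. We have $\log\det S\le P[\log\det S]$ on the circle of radius $r$, and the right side is harmonic in $D$. Hence $\tau_r(z)\le\tau(rz)$. Steps 1--3 therefore give rows $c_r\in H^2$ with $c_r(z)k(rz)=\phi(rz)a$ and $\|c_r\|_2\le4/\kappa$. Along some sequence $r\to1$ they converge weakly in $H^2$, and hence pointwise in $D$. The limit is the required row.
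\end{proof}

We can now state the assumption that replaces (G).

\begin{assumption}[Controlled Phase Defect after Blocking]\label{A4}
There are $\gamma>1$ and disjoint finite sets $I_1,I_2,\dots$ whose blocks $k^{(j)}$ have rank $q$ on $D$ and phase defects $\tau_j$ satisfying
\begin{equation}\label{eq:A4}
\sigma_q\big(k^{(j)}(z)\big)^2e^{-\gamma\tau_j(z)}\ge\delta_j^2\,|\phi_j(z)g_j(z)|^2,\qquad z\in D,
\end{equation}
where
\begin{itemize}
\item[(i)] the $\phi_j$ are outer, $|\phi_j|\le1$, and the functions $\log|\phi_j|$ are uniformly integrable on $T$;
\item[(ii)] $g_j$ is a polynomial of degree $d_j\ge0$ with $g_j(0)=1$ and no zeros in $D$;
\item[(iii)] $\delta_j>0$, and $\sum_j\delta_j^2\rho^{d_j}/(d_j!)^2=\infty$ for every $\rho>0$.
\end{itemize}
\end{assumption}

By Remark \ref{rem:G}, (G) implies A\ref{A4} with $\tau_j=0$, $\phi_j=g_j=1$ and $\delta_j=\delta$. Each of these restrictions is now relaxed. Repeated copies of the block $(1-3z,1-2z)'$, which do not satisfy (G), have a bounded phase defect and satisfy A\ref{A4}. If the $d_j$ are bounded, (iii) just says $\sum_j\delta_j^2=\infty$, so $\delta_j$ may tend to zero. The functions $\phi_j$ allow spectral zeros of bounded, possibly fractional, order at frequencies that vary with $j$.

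The polynomials cover the situation left open at the end of Section 4 of \citet{G}. There $k^{(j)}=g_jh^{(j)}$, the zeros of $g_j$ lie on $T$, and the $h^{(j)}\in H^2$ are as in (G). Then \eqref{eq:A4} holds with $\delta_j=\delta$, and only the growth condition (iii) remains. We do not need to assume that a suitable aggregate exists.

\begin{theorem}\label{thm:main}
Under A\ref{A1}--A\ref{A4} we have $\cN=\{0\}$. Hence $\varepsilon_t\in\HH_t(y)$ and $\chi_{it}\in\HH_t(y)$ for all $i$ and $t$.
\end{theorem}

\begin{proof}
Decreasing $\gamma$ preserves \eqref{eq:A4}, so let $\gamma=1+2\kappa$ with $0<\kappa\le1$. Fix $F\in\cN$, a unit row $a$, and $0<\eta<1/2$. Theorem \ref{thm:inverse} gives rows $c_j\in H^2$ with
\[
c_jk^{(j)}=\phi_jg_ja,\qquad\|c_j\|_2\le4/(\kappa\delta_j).
\]
We invert $\phi_j$ and $g_j$ approximately.

By (i), there is $M\ge1$ with $\int_T(\log(1/|\phi_j|)-\log M)^+\le\eta$ for all $j$. Let $\psi_j$ be the outer function with $|\psi_j|=\min(M,1/|\phi_j|)$ on $T$ and $\psi_j(0)\phi_j(0)>0$. Then $|\psi_j\phi_j|\le1$ and $\psi_j(0)\phi_j(0)\ge e^{-\eta}$.

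If $d_j\ge1$, put $r=1-\eta/d_j$ and $\tilde g_j(z)=g_j(rz)$. For $|x|\le1$ we have $|1-rx|\ge1-r$ and
\[
|1-rx|^2-r^2|1-x|^2=(1-r)(1+r-2r\operatorname{Re}x)\ge0 .
\]
The polynomial $g_j$ is a product of $d_j$ factors $1-\omega z$ with $|\omega|\le1$. Thus, on $\overline D$,
\[
|g_j/\tilde g_j|\le r^{-d_j}\le\frac1{1-\eta},\qquad|1/\tilde g_j|\le(d_j/\eta)^{d_j}\le(e/\eta)^{d_j}d_j! .
\]
If $d_j=0$, the resulting bounds hold with $\tilde g_j=1$.

The function $m_j=\psi_j\phi_jg_j/\tilde g_j\in H^\infty$ satisfies
\[
\|m_j-1\|_2^2=\|m_j\|_2^2-2m_j(0)+1\le(1-\eta)^{-2}-2e^{-\eta}+1\le8\eta .
\]
Also $(\psi_jc_j/\tilde g_j)k^{(j)}=m_ja$. Write $aF_0=\int_T(1-m_j)aF+\int_Tm_jaF$ and apply Lemma \ref{lem:test} to the second integral. This gives, for every $j$,
\begin{equation}\label{eq:key}
|aF_0|\le\sqrt{8\eta}\,\|F\|_2+\frac{4M}\kappa\cdot\frac{(e/\eta)^{d_j}d_j!}{\delta_j}\,w_{I_j}(F).
\end{equation}
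The $I_j$ are disjoint, so $\sum_jw_{I_j}(F)^2<\infty$. If the last term of \eqref{eq:key} were bounded away from zero, the series in (iii) would converge for $\rho=(\eta/e)^2$. Hence the infimum of that term is zero, and $|aF_0|\le\sqrt{8\eta}\|F\|_2$.

As $\eta$ and $a$ were arbitrary, $F_0=0$. Shift invariance gives $\cN=\{0\}$, and Theorem \ref{thm:exact} completes the proof.
\end{proof}

\begin{remark}\label{rem:nested}
Inequality \eqref{eq:key} does not use disjointness, and $w_I(F)$ is bounded in $I$. If $g_j=1$ and $\delta_j\to\infty$, Theorem \ref{thm:main} therefore also holds for overlapping blocks.
\end{remark}

This leads to a condition that involves neither reordering nor blocking. Let $V_n=\sum_{i\le n}\E\chi_{it}^2=\int_T\tr S_n$. By A\ref{A2} and monotone convergence, $V_n\to\infty$.

\begin{theorem}\label{thm:rate}
Assume A\ref{A1}--A\ref{A3}. Suppose there are $\alpha>q/(q+1)$ and an outer function $\phi\in H^\infty$ such that, for infinitely many $n$,
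\[
\mu_q(S_n(z))\ge V_n^\alpha\,|\phi(z)|^2\qquad\text{for all }z\in D .
\]
Then $\cN=\{0\}$ and $\varepsilon_t\in\HH_t(y)$. If $\sup_i\E\chi_{it}^2<\infty$, the same holds with $n^\alpha$ in place of $V_n^\alpha$.
\end{theorem}

\begin{proof}
We may assume $\alpha<1$ and $|\phi|\le1$, and we consider only those $n$ for which the bound holds. Let $\psi_n$ be outer with $|\psi_n|^2=\min(1,V_n/\tr S_n)$ on $T$. Since $\int_T|\psi_n|^{-2}\le2$, the functions $\log|\psi_n|$ are bounded in $L^2$, and hence uniformly integrable.

On $T$ we have $\det S_n\le V_n^q|\psi_n|^{-2q}$, and on $D$ we have $\det S_n\ge V_n^{\alpha q}|\phi|^{2q}$. The phase defect $\tau_n$ of the first $n$ rows therefore satisfies
\[
e^{\tau_n}\le V_n^{q(1-\alpha)}|\psi_n\phi|^{-2q}\quad\text{on }D.
\]
Since $\alpha>q(1-\alpha)$, we can choose $\gamma\in(1,2]$ with $\alpha>\gamma q(1-\alpha)$. Then
\[
\mu_q(S_n)e^{-\gamma\tau_n}\ge V_n^{\alpha-\gamma q(1-\alpha)}\,\big|(\psi_n\phi)^{2q+1}\big|^2 .
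\]
This is \eqref{eq:A4} with $\phi_n=(\psi_n\phi)^{2q+1}$, $g_n=1$ and $\delta_n\to\infty$, so Remark \ref{rem:nested} applies. For the last assertion, use $V_n\le Cn$ and absorb the constant into $\phi$.
\end{proof}

In two standard classes of models, no rate inside the disc is needed, and the necessary condition \eqref{eq:point} is also sufficient.

\begin{theorem}\label{thm:point}
Assume A\ref{A1}--A\ref{A3} and one of the following.
\begin{itemize}
\item[(a)] $k_i=p_i/b_i$, where the rows $p_i$ and the scalars $b_i$ are polynomials of degree at most $d$, $b_i(0)=1$, and $b_i$ has no zeros in $D$.
\item[(b)] $|K_i(j)|\le C\rho^j$ for all $i,j$ and some $0<\rho<1$, and $\limsup_n\mu_q(S_n(z_0))/n>0$ for some $|z_0|\le1$.
\end{itemize}
Then $\cN=\{0\}$ if and only if $\mu_q(S_n(z))\to\infty$ for every $z\in D$.
\end{theorem}

Case (a) contains all ARMA loadings of bounded order. It requires no genericity, no bound on the coefficients of $p_i$, and no uniform separation of zeros or poles from $T$.

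\begin{proof}[Proof of Theorem \ref{thm:point}]
Necessity was shown in Section \ref{sec:exact}, so assume \eqref{eq:point}. We first find a $q\times q$ matrix $W$, analytic near $\overline D$, such that
\begin{equation}\label{eq:W}
\det W\not\equiv0,\qquad[WF]_-=0\quad\text{for all }F\in\cN .
\end{equation}

In case (a), let $\mathcal P$ be the finite-dimensional space of $1\times q$ polynomials of degree at most $d$. Let $\mathcal L$ be the space of linear functionals $\ell$ on $\mathcal P$ with $\sum_i|\ell(p_i)|^2<\infty$, and let $\mathcal W$ be their common kernel. By finite-dimensional duality, a functional vanishes on $\mathcal W$ if and only if it belongs to $\mathcal L$.

For $F\in\cN$ we have $[p_iF]_-=[b_i[k_iF]_-]_-$, and $\|b_i\|_\infty\le2^d$. So the functionals $p\mapsto\int_Tz^spF$, $s\ge0$, belong to $\mathcal L$, and $[pF]_-=0$ for $p\in\mathcal W$. By \eqref{eq:point} at $z=0$, no functional $p\mapsto p(0)v$ with $v\ne0$ belongs to $\mathcal L$. Hence $\{p(0):p\in\mathcal W\}=\mathbb C^{1\times q}$. Take $W$ with rows in $\mathcal W$ and $W(0)=I_q$.

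In case (b), put $W_n(z)=n^{-1}\sum_{i\le n}k_i(z_0)^*k_i(z)$. These functions are locally uniformly bounded on $|z|<1/\rho$. By Montel's theorem, a subsequence converges locally uniformly to some $W$ with $W(z_0)$ positive definite. For $F\in\cN$, the Cauchy--Schwarz inequality gives $\|[W_nF]_-\|_2=O(n^{-1/2})$. So \eqref{eq:W} holds.

In both cases, multiplying by the adjugate of $W$ shows that $(\det W)F\in H^2_0$ for $F\in\cN$. Write $\det W=\pi o$, where $\pi$ is a monic polynomial and $o$ is analytic near $\overline D$ without zeros in $D$. Then $\int_Tuo\pi F=0$ for all scalar $u\in H^2$. By Fact \ref{f:outer}, $oH^2$ is dense in $H^2$, so $[\pi F]_-=0$. This is a fixed linear recursion for $(F_s)$, and hence $\dim\cN\le q\deg\pi$.

If $\cN\ne\{0\}$, the shift therefore has an eigenvector in $\cN$. Such an eigenvector is a geometric history $F_s=\omega^sv$, with $|\omega|<1$ by square-summability. This contradicts \eqref{eq:point}.
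\end{proof}

\section{Sharpness of the Conditions}\label{sec:sharp}
In this section $\xi$ is orthonormal white noise, orthogonal to $\varepsilon$. Then $\mu_{q+1}(f_y^n)=1$ and $\mu_q(f_y^n)=1+\mu_q(S_n)$ for $n>q$. Thus A\ref{A1}--A\ref{A3} hold whenever the $k_i\in H^2$ have real coefficients, the first $q$ rows form $I_q$, and $\mu_q(S_n)\to\infty$ on $T$.

We begin with the constants $q/(q+1)$ in Theorem \ref{thm:rate} and $1$ in the requirement $\gamma>1$.

\begin{theorem}\label{thm:counter}
Let $q\ge1$ and $0<\alpha<q/(q+1)$, and put $\gamma=\alpha/(q(1-\alpha))$. There is a panel satisfying A\ref{A1}--A\ref{A3}, with polynomial loadings and $\|k_i\|_\infty\le1$, such that
\begin{itemize}
\item[(i)] $\lfloor n/(2q+1)\rfloor I_q\le S_n\le nI_q$ on $T$;
\item[(ii)] $\mu_q(S_n(z))\ge n^\alpha$ on $\overline D$ for all large $n$;
\item[(iii)] infinitely many disjoint blocks satisfy $\sigma_q(k^{(j)})^2e^{-\gamma\tau_j}\ge1$ on $D$;
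\item[(iv)] $\HH_t(y)\cap\HH(\chi)=\{0\}$ for every $t$.
\end{itemize}
\end{theorem}

As $\alpha$ varies, $\gamma$ takes every value in $(0,1)$. By (iii), a uniform lower bound on $\sigma_q(k^{(j)})$ over the whole disc does not imply causal subordination. By (iv), no finite number of leads repairs the failure.

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Fix $\alpha<\alpha_1<q/(q+1)$. For an integer $R\ge2$ put
\[
\eta=\frac1{8\sqrt R},\qquad r=(\eta/q)^{1/(q+1)} .
\]
Since $r^2R$ is a constant multiple of $R^{q/(q+1)}$, we can take $R$ so large that
\begin{equation}\label{eq:R}
\eta<\min(1/64,\,2^{-q-1}),\qquad4^{-q-1}r^2R\ge R^{\alpha_1}.
\end{equation}
Define $1\times q$ polynomials as follows. Let $p_0=0$, let $p_1,\dots,p_q$ be the rows of $I_q$, and set
\begin{equation}\label{eq:rec}
p_{N+q+1}(z)=z\,p_{N+1}(z)-\eta\,p_N(z),\qquad N\ge0 .
\end{equation}
For $q=1$ these are rescaled Chebyshev polynomials, and Step 3 below is their classical Pad\'e approximation property. By induction, $|p_N|\le2^N$ on $\overline D$. Let $Q_N$ be the $(q+1)\times q$ matrix with rows $2^{-N-q}p_{N+l}$, $0\le l\le q$.

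List $R$ copies of $Q_1$, then $R^2$ copies of $Q_2$, and so on. In front of the $l$-th matrix of this list insert $z^{l-1}I_q$. The rows of the resulting sequence are the $k_i$. They have length at most one on $\overline D$, and each inserted matrix contributes $I_q$ to $S_n$ on $T$. This gives (i) and A\ref{A1}--A\ref{A3}.

\textit{Step 1: a lower bound for $Q_N$.} Fix $z\in\overline D$. Let $\lambda_0,\dots,\lambda_q$ be the roots, in order of increasing modulus, of the characteristic equation
\begin{equation}\label{eq:char}
x^{q+1}-zx+\eta=0 .
\end{equation}
Their product has modulus $\eta$, so they are non-zero and $|\lambda_0|\le1$. Equation \eqref{eq:char} says $\zeta(x)=z$, where $\zeta(x)=x^q+\eta/x$. The divided difference of $\zeta$ at $\lambda_0,\lambda_1$ therefore vanishes (for a double root, use the derivative). That is,
\[
\frac{\eta}{\lambda_0\lambda_1}=\sum_{l=0}^{q-1}\lambda_0^l\lambda_1^{q-1-l}.
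\]
Hence $\eta\le q|\lambda_1|^{q+1}$, and so $|\lambda_l|\ge r$ for all $l\ge1$.

For $v\in\mathbb C^q$ put
\[
x_N=p_N(z)v,\qquad u_N=x_{N+1}-\lambda_0x_N,\qquad U_N=\max_{0\le l<q}r^{-N-l}|u_{N+l}| .
\]
The sequence $(u_N)$ obeys the recursion with characteristic polynomial $\prod_{l=1}^q(1-x/\lambda_l)$. Thus $|u_N|\le\sum_{l=1}^q\binom qlr^{-l}|u_{N+l}|$, which gives $U_N\le2^qU_{N+1}$. Since $x_0=0$, $|\lambda_0|\le1$ and $r\le1$, we have $|x_l|\le qU_0$ for $l\le q$. As $v=(x_1,\dots,x_q)'$, it follows that
\[
|v|\le q^{3/2}U_0\le q^{3/2}2^{qN}U_N\le2q^{3/2}\,2^{qN}r^{-N-q}\max_{0\le l\le q}|x_{N+l}| .
\]
Consequently $\sigma_q(Q_N(z))\ge c_1(2^{-q-1}r)^N$, where $c_1>0$ does not depend on $N$ or $z$.

\textit{Step 2: proof of (ii) and (iii).} Let $k^{(N)}$ be the stack of the $R^N$ copies of $Q_N$. By Step 1 and \eqref{eq:R},
\[
\sigma_q(k^{(N)})^2\ge c_1^2R^{\alpha_1N}\quad\text{on }\overline D .
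\]
The last row of $k^{(N)}$ has index $n_N\le2(2q+1)R^N$. For $n_N\le n<n_{N+1}$ we obtain $\mu_q(S_n)\ge c_1^2R^{\alpha_1N}\ge c_2n^{\alpha_1}$, with $c_2>0$ independent of $n$. This proves (ii).

On $T$, the squared singular values of $k^{(N)}$ are at most $(q+1)R^N$. So $e^{\tau_N}\le CR^{Nq(1-\alpha_1)}$ on $D$. Since $\gamma q(1-\alpha_1)<\alpha<\alpha_1$, the inequality in (iii) holds for all large $N$.

\textit{Step 3: a non-pervasive history.} Let $|z|>1/4$. On $|x|=8\eta$ we have $|x^{q+1}+\eta|\le2\eta<|zx|$. By Rouch\'e's theorem, \eqref{eq:char} has exactly one root $\lambda(z)$ in $|x|<8\eta$. This root is simple, and hence analytic in $z$. Put
\[
F(z)=z\,(\lambda,\lambda^2,\dots,\lambda^q)' .
\]
Since $z\lambda=\eta+\lambda^{q+1}$, the function $F$ is bounded and analytic on $|z|>1/4$. So $F\in L^2_-$, and its coefficients decay geometrically. In particular $\sum_{l\ge0}\|[z^lF]_-\|_2^2<\infty$.

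The sequence $\lambda^N-p_NF/z$ satisfies \eqref{eq:rec} with initial values $1,0,\dots,0$, so it consists of polynomials in $z$. Therefore $[p_NF]_-=[z\lambda^N]_-$, which has norm at most $(8\eta)^N=R^{-N/2}$. Hence
\[
\sum_{N\ge1}R^N\|[Q_NF]_-\|_2^2\le(q+1)\sum_{N\ge1}4^{-N}<\infty ,
\]
and $F\in\cN$.

\textit{Step 4: proof of (iv).} By Theorem \ref{thm:exact}, it suffices to show that $\cA=\{0\}$. Let $h=(h_1,\dots,h_q)\in\cA$. By shift invariance, $\int_Tz^shF=\int_Th[z^sF]_-=0$ for all $s\ge0$. Thus $hF=-zh_0$ for some $h_0\in H^2$, that is,
\begin{equation}\label{eq:rel}
\sum_{l=0}^qh_l(z)\lambda(z)^l=0
\end{equation}
almost everywhere on $T$. The left side is analytic on $1/4<|z|<1$, and it tends to zero in $L^2$ on circles approaching $T$. All its Laurent coefficients therefore vanish, so \eqref{eq:rel} holds on this annulus.

On the annulus $\Omega=\{2\eta<|x|<1/2\}$ we have $|\zeta(x)|<1$. Hence
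\[
\Phi(x)=\sum_{l=0}^qh_l(\zeta(x))\,x^l
\]
is analytic on $\Omega$. If $2\eta<|x|<3\eta$, then $|\zeta(x)|>1/3-3\eta>1/4$ and $x=\lambda(\zeta(x))$. So $\Phi(x)=0$ for these $x$, by \eqref{eq:rel}. By the identity theorem, $\Phi=0$ on $\Omega$.

At $z=0$, the roots of \eqref{eq:char} are distinct and have modulus $\eta^{1/(q+1)}$. By \eqref{eq:R} they lie in $\Omega$. For $z$ near zero they remain distinct and in $\Omega$. For such $z$, the polynomial $\sum_{l=0}^qh_l(z)x^l$ in $x$ has $q+1$ distinct roots, so all its coefficients vanish. Thus $h=0$ near zero, and hence on $D$.
\end{proof}

Finally, the growth condition on the number of zeros on the unit circle cannot be weakened at all.

\begin{theorem}\label{thm:circle}
Let $q\ge1$, and let the numbers $\delta_j>0$ and the integers $d_j\ge0$ violate A\ref{A4}(iii). There is a panel satisfying A\ref{A1}--A\ref{A3} that contains the disjoint blocks $k^{(j)}=\delta_j(1-z)^{d_j}I_q$ and has $\varepsilon_t\notin\HH_t(y)$. These blocks satisfy all other requirements of A\ref{A4}, with $\tau_j=0$ and $\phi_j=1$.
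\end{theorem}

\begin{proof}
Choose $\rho>0$ for which the series in A\ref{A4}(iii) converges, and put $\ell=\sqrt\rho/2$. For $x\ge0$ let $\Theta_x(z)=\exp\big(-x\frac{1+z}{1-z}\big)$. This function is bounded by one on $D$ and has modulus one almost everywhere on $T$. For $d\ge1$, the Gamma integral gives
\[
(1-z)^d=\frac{2^d}{(d-1)!}\int_0^\infty x^{d-1}e^{-x}\Theta_x(z)\,dx,\qquad z\in D .
\]
Split the integral at $\ell$, and use $\Theta_x=\Theta_\ell\Theta_{x-\ell}$ for $x\ge\ell$. We obtain
\[
(1-z)^d=A_d+\Theta_\ell B_d,\qquad A_d,B_d\in H^\infty,\qquad\|A_d\|_\infty\le\frac{(2\ell)^d}{d!}=\frac{\rho^{d/2}}{d!}.
\]
For $d=0$ this holds with $A_0=1$ and $B_0=0$.

The function $f=1-e^{-\ell}\,\overline{\Theta_\ell}$ is a non-zero element of $L^2_-$, and $\Theta_\ell f=\Theta_\ell-\Theta_\ell(0)\in H^2_0$. Hence $[(1-z)^df]_-=[A_df]_-$. For $F=(f,0,\dots,0)'$ it follows that
\[
\sum_j\|[k^{(j)}F]_-\|_2^2\le\|f\|_2^2\sum_j\frac{\delta_j^2\rho^{d_j}}{(d_j!)^2}<\infty .
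\]
Choose integers $0=N_1<N_2<\cdots$ with $\sum_j\|[z^{N_j}f]_-\|_2^2<\infty$. Form the panel from the blocks
\[
z^{N_1}I_q,\quad k^{(1)},\quad z^{N_2}I_q,\quad k^{(2)},\quad\dots
\]
It satisfies A\ref{A1}--A\ref{A3}, and $0\ne F\in\cN$. Theorem \ref{thm:exact} gives $\varepsilon_t\notin\HH_t(y)$.
\end{proof}

For instance, let $\delta_j=\delta$, as in \citet{G}, and let $d_j\sim\theta\log j/\log\log j$ with $\theta>0$. The terms of the series in A\ref{A4}(iii) are then $j^{-2\theta+o(1)}$. Zeros on the unit circle are therefore always harmless if $\theta<1/2$, and they can destroy causal subordination if $\theta>1/2$.

\section{Conclusion}\label{sec:concl}
Diverging spectral eigenvalues and pure non-determinism do not by themselves make the GDFM one-sided. With a non-degenerate idiosyncratic component, it is one-sided exactly when every non-zero history of shocks is pervasive. For ARMA loadings of bounded order, this amounts to extending the usual eigenvalue condition from the unit circle to the disc. For general loadings with bounded variances, uniform divergence in the disc at rate $n^\alpha$ is sufficient for $\alpha>q/(q+1)$ and insufficient for $\alpha<q/(q+1)$. Strict minimum phase is not needed, and zeros on the unit circle can be admitted up to the exact limit given by A\ref{A4}(iii).

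\appendix
\section{Background: Hardy Spaces}
The following results are classical; see \citet{Dur} and \citet{Gar}.

\begin{fact}[Outer Functions]\label{f:outer}
If $0\ne u\in H^p$ with $0<p\le\infty$, then $\log|u|\in L^1(T)$ and $\log|u|\le P[\log|u|]$ on $D$. The function $u$ is called outer if equality holds. If $w\ge0$ is bounded and $\log w\in L^1(T)$, there is an outer $u\in H^\infty$ with $|u|=w$ almost everywhere on $T$, unique up to a unimodular constant. A function that is analytic near $\overline D$ and has no zeros in $D$ is outer. If $u\in H^\infty$ is outer, then $uH^2$ is dense in $H^2$ (Beurling's theorem).
\end{fact}

\begin{fact}[Smirnov's Theorem]\label{f:smirnov}
If $u\in H^p$ for some $p>0$ and the boundary function of $u$ is integrable, then $u\in H^1$. In particular, $\int_Tu=u(0)$.
\end{fact}

\begin{fact}[Green's Formula]\label{f:green}
Let $d\nu=\frac2\pi\log\frac1{|z|}\,dA$, where $dA$ is area measure. For $u\in C^2(\overline D)$,
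\[
\int_Tu-u(0)=\int_D\partial\dbar u\,d\nu .
\]
\end{fact}

\end{document}
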